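# A Direct Proof of the Semidefinite Programming Bound for Uncertain Linear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the result of Kanno and Takewaki that a certain linear matrix inequality certifies a bounding ellipsoid for the solutions of uncertain linear equations. The setting is theirs: the coefficient matrix is affine in parameters lying in a box, and the right-hand side is an injective affine function of parameters subject to Euclidean norm constraints. Two misprints in the constant matrices are corrected. The proof consists of one substitution and one matrix identity, which writes the membership matrix of the ellipsoid as a sum of two positive semidefinite matrices. It uses no $\mathcal S$-lemma, no Schur complement, and no inverse or pseudo-inverse of the matrix defining the ellipsoid.

**Keywords**

Semidefinite program; Uncertain linear equations; Bounding ellipsoid; Congruence transformation

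## 1 Introduction

This paper is concerned with guaranteed ellipsoidal bounds for the solutions of $K\boldsymbol u=\boldsymbol f$ when both $K$ and $\boldsymbol f$ depend on unknown-but-bounded parameters. In structural analysis, such a bound encloses every displacement that the admissible member stiffnesses and loads can produce.

Interval analysis [9] and convex models [1] are classical approaches to bounded uncertainty. Calafiore and El Ghaoui [3] computed ellipsoidal bounds by semidefinite programming (SDP), combining a quadratic embedding of the uncertainty with the $\mathcal S$-procedure [2]. Kanno and Takewaki developed this approach for trusses [7] and then for general structures [8]. Their main result [8, Proposition 5.6] states that every feasible point of an explicit linear matrix inequality (LMI) gives a bounding ellipsoid.

The proof in [8], the only one known to us, has four stages.

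1. The uncertain parameters are eliminated in favor of quadratic constraints (Propositions 5.1, 5.3, and 5.4).
2. Membership in the ellipsoid is turned into a scalar inequality involving a pseudo-inverse. This uses the generalized Schur complement (Lemma 2.4) and a flatness condition from [7].
3. Homogenization and the $\mathcal S$-lemma give a nonlinear matrix inequality (Lemmas 2.1 and 2.2, Corollary 2.3).
4. A second Schur complement makes that inequality linear.

Shorter arguments have been given for related enclosure problems. Fazlyab, Morari, and Pappas [5, Theorem 1 and Lemma 5] bound the output of a neural network by evaluating a matrix inequality at a lifted vector. Kaminaga and Sasahara [6, Proposition 4 and Corollary 5] treat sums of matrix ellipsoids in a similar way. Both arguments work with nondegenerate ellipsoids, and both use Schur complements to pass between forms of the certificate.

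Our observation is that membership in the ellipsoid never has to be converted to scalar form. It is defined in [8] by a small LMI, and the matrix of that LMI is a congruence transform of the certificate plus a nonnegative number in one corner. This removes stages 2–4 and covers flat ellipsoids without a separate argument. The number in the corner is computed by substituting the actual parameter values, which replaces stage 1.

The ingredients are not new. The lifted vector and the certificate are those of [8], following [3, 7]. Evaluating a multiplier inequality at an admissible point is the elementary idea behind the $\mathcal S$-procedure, and its matrix version is familiar from robust SDP [4, 10]. The contribution here is only the resulting proof, which requires no auxiliary lemma.

Section 2 fixes the notation. Sections 3 and 4 describe the uncertainty model and the ellipsoids. Section 5 states and proves the main result and compares its statement with that of [8]. Section 6 gives mechanical examples, and section 7 concludes.

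## 2 Preliminary results

We keep the notation of [8]. A list $(\boldsymbol x,\boldsymbol y)$ of column vectors stands for their concatenation, and $\mathrm{Diag}(\boldsymbol x)$ is the diagonal matrix with diagonal $\boldsymbol x$. The space of real symmetric matrices of order $n$ is $\mathcal S^n$. A member of $\mathcal S^n$ is determined by its quadratic form.

For $A\in\mathcal S^n$, the relation $A\succeq O$ means that $\boldsymbol x^{\rm T}A\boldsymbol x\ge0$ for all $\boldsymbol x$. We need only two immediate consequences of this definition: if $A,B\succeq O$, then $A+B\succeq O$, and $T^{\rm T}AT\succeq O$ for every matrix $T$ with $n$ rows.

## 3 Uncertain linear equations

Let $K\in\mathbb R^{m\times n}$ and $\boldsymbol f\in\mathbb R^m$ have the form

$$
K=\widetilde K+\sum_{i=1}^{s}a_i^0\zeta_{{\rm a}i}\sum_{j=1}^{r}\boldsymbol\beta_{ij}\boldsymbol b_{ij}^{\rm T},
\qquad
\boldsymbol f=\widetilde{\boldsymbol f}+F_0\boldsymbol\zeta_{\rm f}.
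\tag{1}
$$

The nominal data $\widetilde K$ and $\widetilde{\boldsymbol f}$ are given, as are $a_i^0\ge0$, $\boldsymbol\beta_{ij}\in\mathbb R^m$, $\boldsymbol b_{ij}\in\mathbb R^n$, and $F_0\in\mathbb R^{m\times n^{\rm f}}$. The parameters $\boldsymbol\zeta_{\rm a}\in\mathbb R^s$ and $\boldsymbol\zeta_{\rm f}\in\mathbb R^{n^{\rm f}}$ are known only to satisfy

$$
|\zeta_{{\rm a}i}|\le1\quad(i=1,\dots,s),
\qquad
\|\Delta_l\boldsymbol\zeta_{\rm f}\|_2\le1\quad(l=1,\dots,n^\Delta),
\tag{2}
$$

where the matrices $\Delta_l\in\mathbb R^{m_l\times n^{\rm f}}$ are given. The solution set $\mathcal U$ consists of all $\boldsymbol u\in\mathbb R^n$ such that $K\boldsymbol u=\boldsymbol f$ for some parameters satisfying (2).

The following assumption is also Assumption 3.1 of [8].

**Assumption 3.1.** *The columns of $F_0$ are linearly independent.*

The pseudo-inverse of $F_0$ is then $F_0^\dagger=(F_0^{\rm T}F_0)^{-1}F_0^{\rm T}$. Let the columns of $N$ form a basis of the nullspace of $F_0^{\rm T}$; this matrix is written $(F_0^{\rm T})^\perp$ in [8]. By construction,

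$$
F_0^\dagger F_0=I,\qquad N^{\rm T}F_0=O.
\tag{3}
$$

The two boundedness assumptions [8, Assumptions 3.4 and 3.5] are not needed.

## 4 Minimum bounding ellipsoid

For a positive semidefinite $P\in\mathcal S^\mu$ and $\widehat{\boldsymbol u}\in\mathbb R^\mu$, the ellipsoid $\mathcal E(P,\widehat{\boldsymbol u})$ is defined, as in [8, (24)], by

$$
\mathcal E(P,\widehat{\boldsymbol u})=
\left\{\boldsymbol z\in\mathbb R^\mu\;\middle|\;
\begin{pmatrix}P&\boldsymbol z-\widehat{\boldsymbol u}\\(\boldsymbol z-\widehat{\boldsymbol u})^{\rm T}&1\end{pmatrix}\succeq O\right\}.
\tag{4}
$$

The matrix $P$ may be singular, in which case the ellipsoid is flat.

An arbitrary matrix $G\in\mathbb R^{n\times\mu}$ selects the responses of interest, and we put $\mathcal U_G=\{G^{\rm T}\boldsymbol u\mid\boldsymbol u\in\mathcal U\}$. The problem to be approximated is

$$
\min\{\mathrm{tr}(P):\ \mathcal U_G\subseteq\mathcal E(P,\widehat{\boldsymbol u})\}.
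\tag{5}
$$

## 5 Semidefinite programming approximation

We first recall the certificate. Let $\boldsymbol\xi=(\boldsymbol q,\boldsymbol u,t)\in\mathbb R^{sr}\times\mathbb R^n\times\mathbb R$, where $\boldsymbol q=(q_{11},\dots,q_{s1},\dots,q_{1r},\dots,q_{sr})$, and put

$$
\boldsymbol\rho(\boldsymbol\xi)=\widetilde K\boldsymbol u+\sum_{i=1}^s\sum_{j=1}^r q_{ij}\boldsymbol\beta_{ij}-t\widetilde{\boldsymbol f}.
\tag{6}
$$

The constant matrices $\Omega_0,\Omega_{{\rm f}l},\Omega_{{\rm a}i},\Theta_{ij}\in\mathcal S^{sr+n+1}$ are specified by their quadratic forms:

$$
\boldsymbol\xi^{\rm T}\Omega_0\boldsymbol\xi=-\|N^{\rm T}\boldsymbol\rho(\boldsymbol\xi)\|_2^2,
\tag{7}
$$

$$
\boldsymbol\xi^{\rm T}\Omega_{{\rm f}l}\boldsymbol\xi=t^2-\|\Delta_lF_0^\dagger\boldsymbol\rho(\boldsymbol\xi)\|_2^2,
\tag{8}
$$

$$
\boldsymbol\xi^{\rm T}\Omega_{{\rm a}i}\boldsymbol\xi=\sum_{j=1}^r\left[(a_i^0\boldsymbol b_{ij}^{\rm T}\boldsymbol u)^2-q_{ij}^2\right],
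\tag{9}
$$

$$
\boldsymbol\xi^{\rm T}\Theta_{ij}\boldsymbol\xi=2\left(q_{ij}\,\boldsymbol b_{i,j+1}^{\rm T}\boldsymbol u-q_{i,j+1}\,\boldsymbol b_{ij}^{\rm T}\boldsymbol u\right),\qquad j\le r-1.
\tag{10}
$$

Empty sums and norms of empty vectors are zero. For multipliers $w_0\in\mathbb R$, $\boldsymbol w_{\rm f}\in\mathbb R^{n^\Delta}$, $\boldsymbol w_{\rm a}\in\mathbb R^s$, and $S\in\mathbb R^{s\times(r-1)}$, put

$$
Y=w_0\Omega_0+\sum_{l=1}^{n^\Delta}w_{{\rm f}l}\Omega_{{\rm f}l}+\sum_{i=1}^sw_{{\rm a}i}\Omega_{{\rm a}i}+\sum_{i=1}^s\sum_{j=1}^{r-1}S_{ij}\Theta_{ij},
\tag{11}
$$

$$
M=\begin{pmatrix}P&\widehat G^{\rm T}\\ \widehat G&\mathrm{Diag}(\boldsymbol0,\boldsymbol0,1)-Y\end{pmatrix},
\qquad
\widehat G^{\rm T}=\begin{pmatrix}O&G^{\rm T}&-\widehat{\boldsymbol u}\end{pmatrix}.
\tag{12}
$$

**Proposition 5.1** (Kanno and Takewaki [8, Proposition 5.6]). *Let Assumption 3.1 hold. If there are multipliers $w_0,\boldsymbol w_{\rm f},\boldsymbol w_{\rm a},S$ such that*

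$$
M\succeq O,\qquad w_0\ge0,\qquad \boldsymbol w_{\rm f}\ge\boldsymbol0,\qquad \boldsymbol w_{\rm a}\ge\boldsymbol0,
\tag{13}
$$

*then $\mathcal U_G\subseteq\mathcal E(P,\widehat{\boldsymbol u})$.*

*Proof.* Let $K\boldsymbol u=\boldsymbol f$ for parameters satisfying (2), and take

$$
q_{ij}=a_i^0\zeta_{{\rm a}i}\,\boldsymbol b_{ij}^{\rm T}\boldsymbol u,
\qquad
\boldsymbol\xi=(\boldsymbol q,\boldsymbol u,1).
$$

By (1) and (6), $\boldsymbol\rho(\boldsymbol\xi)=K\boldsymbol u-\widetilde{\boldsymbol f}=F_0\boldsymbol\zeta_{\rm f}$. By (3), the form (7) therefore vanishes and the form (8) equals $1-\|\Delta_l\boldsymbol\zeta_{\rm f}\|_2^2$. By the choice of $\boldsymbol q$, the two products in (10) cancel, and each term of (9) has the factor $1-\zeta_{{\rm a}i}^2$. Hence (2) and (13) give

$$
\boldsymbol\xi^{\rm T}Y\boldsymbol\xi
=\sum_{l}w_{{\rm f}l}\left(1-\|\Delta_l\boldsymbol\zeta_{\rm f}\|_2^2\right)
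+\sum_{i,j}w_{{\rm a}i}\left(1-\zeta_{{\rm a}i}^2\right)(a_i^0\boldsymbol b_{ij}^{\rm T}\boldsymbol u)^2\ \ge\ 0.
\tag{14}
$$

Since $\widehat G^{\rm T}\boldsymbol\xi=G^{\rm T}\boldsymbol u-\widehat{\boldsymbol u}$ and the last entry of $\boldsymbol\xi$ is $1$, block multiplication gives

$$
\begin{pmatrix}P&G^{\rm T}\boldsymbol u-\widehat{\boldsymbol u}\\(G^{\rm T}\boldsymbol u-\widehat{\boldsymbol u})^{\rm T}&1\end{pmatrix}
=
\begin{pmatrix}I&\boldsymbol0\\O&\boldsymbol\xi\end{pmatrix}^{\rm T}
M
\begin{pmatrix}I&\boldsymbol0\\O&\boldsymbol\xi\end{pmatrix}
+
\begin{pmatrix}O&\boldsymbol0\\\boldsymbol0^{\rm T}&\boldsymbol\xi^{\rm T}Y\boldsymbol\xi\end{pmatrix}.
\tag{15}
$$

Both terms on the right are positive semidefinite. By (4), $G^{\rm T}\boldsymbol u\in\mathcal E(P,\widehat{\boldsymbol u})$. □

The matrix $M$ is affine in $P$, $\widehat{\boldsymbol u}$, and the multipliers. Minimizing $\mathrm{tr}(P)$ subject to (13) is thus an SDP problem, namely [8, (67)]. By Proposition 5.1, each of its feasible points gives a feasible point of (5).

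The next two remarks relate the result to the text of [8]. The proof does not depend on them.

**Remark 5.2** (the constant matrices). Let $\Psi$ and $B$ be the matrices with columns $\boldsymbol\beta_{ij}$ and $\boldsymbol b_{ij}$, respectively, ordered like the entries of $\boldsymbol q$. Then $\boldsymbol\rho(\boldsymbol\xi)=\begin{pmatrix}\Psi&\widetilde K&-\widetilde{\boldsymbol f}\end{pmatrix}\boldsymbol\xi$, so (7) and (8) define exactly the matrices [8, (43), (44)].

Let $E_i^{j,k}\in\mathbb R^{sr\times sr}$ have a $1$ in the row of $q_{ij}$ and the column of $q_{ik}$, and zeros elsewhere. With $D_i=\sum_jE_i^{j,j}$, the forms (9) and (10) are

$$
(a_i^0)^2\boldsymbol u^{\rm T}BD_iB^{\rm T}\boldsymbol u-\boldsymbol q^{\rm T}D_i\boldsymbol q
\qquad\text{and}\qquad
2\boldsymbol q^{\rm T}\left(E_i^{j,j+1}-E_i^{j+1,j}\right)B^{\rm T}\boldsymbol u.
$$

These express the constraints [8, (53), (54)] on which the original proof operates. They are the forms of the matrices [8, (45), (46)] once two misprints are corrected.

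(a) Those formulas print $\Psi$ where $B$ is required. This makes no difference when $\boldsymbol\beta_{ij}=\boldsymbol b_{ij}$, as in all the structures treated in [8]. In general, the printed sizes do not match if $m\ne n$, and the uncorrected statement can be false even if $m=n$; see Example 6.2.

(b) The middle factor in the second term of [8, (46)] must be transposed, since the printed matrix is skew-symmetric. Without this correction, symmetry of $M$ would force $\sum_{i,j}S_{ij}\Theta_{ij}=O$. That reading is covered by the case $S=O$ of Proposition 5.1. ■

**Remark 5.3** (no converse is needed). We never recover parameters from the quadratic constraints. Indeed, that recovery can fail when $r\ge3$. The vectors $\boldsymbol y=(1,0,-1)$ and $\boldsymbol z=(1,0,1)$ have equal norms and satisfy $y_jz_{j+1}=y_{j+1}z_j$ for $j=1,2$, but $\boldsymbol y$ is not a multiple of $\boldsymbol z$. Thus the "if" part of [8, Proposition 5.3] does not hold as stated. This does not affect the validity of the bound. ■

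## 6 Static response of structures

For the braced frames of [8, section 6], we have $m=n$ and $\boldsymbol\beta_{ij}=\boldsymbol b_{ij}$. The matrix $K_i=\sum_j\boldsymbol b_{ij}\boldsymbol b_{ij}^{\rm T}$ is the stiffness matrix of member $i$ per unit elastic modulus. The contribution of this member to (14) is

$$
w_{{\rm a}i}(a_i^0)^2(1-\zeta_{{\rm a}i}^2)\,\boldsymbol u^{\rm T}K_i\boldsymbol u .
$$

This is a nonnegative multiple of the member's strain energy per unit modulus. It vanishes when the modulus lies at either end of its range.

**Example 6.1** (a single bar). Let $m=n=s=r=n^{\rm f}=n^\Delta=\mu=1$ and

$$
\widetilde K=F_0=\Delta_1=G=1,\qquad \widetilde f=0,\qquad a_1^0=\beta_{11}=\tfrac12,\qquad b_{11}=2.
$$

The equilibrium equation is $(1+\zeta_{\rm a}/2)u=\zeta_{\rm f}$, so $\mathcal U=[-2,2]$. Here $\Omega_0=O$, and the form (9) is $u^2-q^2$.

Take $\widehat u=0$, $w_0=0$, $w_{\rm f}=1$, $w_{\rm a}=1/4$, and $P=4$. The quadratic form of $M$ at $(v,q,u,t)$ is

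$$
4v^2+2vu+\left(u+\tfrac q2\right)^2+\tfrac14(q^2-u^2)
=\left(2v+\tfrac u2\right)^2+\tfrac12(u+q)^2 .
$$

Hence (13) holds, and Proposition 5.1 gives the exact bound $\mathcal E(4,0)=[-2,2]$. ■

**Example 6.2** (necessity of correction (a)). Keep the data of Example 6.1, but replace $b_{11}$ by $\beta_{11}$ in (9), as printed in [8, (45)]. That form becomes $u^2/16-q^2$. With $\widehat u=0$, $w_0=0$, $w_{\rm f}=w_{\rm a}=1$, and $P=2$, the quadratic form of $M$ becomes

$$
2v^2+2vu+\left(u+\tfrac q2\right)^2+q^2-\tfrac1{16}u^2
=2\left(v+\tfrac u2\right)^2+\left(q+\tfrac u2\right)^2+\tfrac14q^2+\tfrac3{16}u^2 .
$$

The uncorrected LMI is therefore satisfied, although $\mathcal E(2,0)=[-\sqrt2,\sqrt2]$ does not contain $\mathcal U$. ■

## 7 Conclusions

We have proved the ellipsoidal bound of Kanno and Takewaki, with the misprints of Remark 5.2 corrected, directly from the definition of positive semidefiniteness. The whole argument is the evaluation (14) followed by the identity (15). Within the model (1) and (2), it assumes only that $F_0$ has full column rank. It covers rectangular systems, perturbation matrices of any rank, arbitrary response matrices $G$, and flat ellipsoids at once. The SDP problem is the one proposed in [8], and we make no general claim about the tightness of its bounds.
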